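# Linear and Minimax-Optimal Guarantees for Solving Parametric Variational Inequalities via Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional flow-matching model trained on solved instances can generate solutions of a parametric variational inequality (PVI). The existing guarantee bounds infeasibility and the VI gap by the square root of the training loss, multiplied by the exponential of the network's integrated Lipschitz constant. We show that this product can never tend to zero. We then give a stochastic sampler for the same trained network whose expected infeasibility, distance to the solution set, and VI gap are *linear* in the excess loss, up to a term that vanishes with the number of steps. The bound holds for every measurable velocity field and every compactly supported solution distribution, and it depends on dimension only through the intrinsic dimension $k$ of the solution set. It follows from a distributional inequality that is optimal among all samplers: at excess loss $\ell$ and radius $R$, the minimax error has exact order $\ell\sqrt{k+\log(eR/\ell)}$. The statistical term in the stationarity bound improves from $\widetilde O(N^{-1/4})$ to $\widetilde O(N^{-1})$. The parameter-dimension exponent improves from $1/(2(p+1))$ to the optimal $1/(p+1)$.

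## 1 Introduction

Traffic equilibria, Nash equilibria, and first-order optimality conditions can all be written as variational inequalities (Facchinei & Pang, 2003). When many related instances must be solved and each may have several solutions, it is natural to learn a distribution over solutions offline and sample from it online. Anonymous (2026) does this with flow matching. The main theorem of that paper bounds the mean squared Wasserstein error by $\kappa^2\mathcal L$. Here $\mathcal L$ is the population training loss, and $\kappa$ is the exponential of the time-integrated Lipschitz constant of the network. Feasibility and stationarity bounds of order $\kappa\sqrt{\mathcal L}$ follow.

This leaves two problems. First, $\kappa^2\mathcal L\ge n$ for every model and every target in $\mathbb R^n$ (Proposition 4.5), so the bound cannot certify convergence. Second, a Wasserstein bound also charges for giving slightly wrong weights to correct solutions. That error is of square-root order in the loss, but it does not affect whether a sample solves the VI.

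We address both problems while keeping the model and its training unchanged. We replace the sampling ODE by a noisy iteration, together with an output point that follows the network's prediction under a decreasing speed limit. Our guarantees concern this sampler. They are stated in terms of the excess loss $\mathcal E\le\mathcal L$, and the table omits logarithms in $N$ and in the number of steps, as well as the discretization term.

| Infeasibility and VI gap | Anonymous (2026) | This paper |
|---|---|---|
| Average over instances | $\kappa\sqrt{\mathcal L}$ | $\sqrt k\,\mathcal E$ |
| Worst instance, $p$ parameters | $\kappa\,\mathcal L^{1/(2(p+1))}$ | $\sqrt k\,\mathcal E^{1/(p+1)}$ |
| Statistical term in the average | $N^{-1/4}$ | $N^{-1}$ |

**Contributions.** (i) We prove a distributional bound that is linear in the excess loss and requires no regularity of the field or the target. (ii) We derive feasibility, coverage, and stationarity guarantees, with finite-sample versions that adapt to the intrinsic dimension of the parameter distribution. (iii) We prove lower bounds for all samplers. They match the distributional bound up to absolute constants and the stationarity bounds up to logarithms.

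## 2 Related Work

**Learning solution distributions.** Liang & Chen (2024) use flow matching for optimization problems with several solutions, and Anonymous (2026) extends the approach to PVIs. The latter analysis rests on the Grönwall estimate of Albergo & Vanden-Eijnden (2023) and Benton et al. (2024a). The exponential factor can be controlled by combining shape conditions on the target with one-sided Lipschitz constraints on the network (Stéphanovitch et al., 2025; Stéphanovitch, 2026). Those shape conditions exclude disconnected solution sets. Without safeguards, Euler samplers can diverge in Wasserstein distance at arbitrarily small loss. Zhou (2026) proves this and shows that projecting the denoiser restores moment bounds. We also use that projection.

**Stochastic samplers.** Our noisy iteration is the stochastic localization sampler (El Alaoui et al., 2022). Relative-entropy bounds for such samplers are due to Chen et al. (2023) and Benton et al. (2024b), with intrinsic-dimension versions in Potaptchik et al. (2024). Our one-step entropy calculation follows Reeves & Pfister (2025). These bounds concern a noisy version of the target. Balancing the remaining noise against the entropy bound gives a square-root rate for the distance to the support.

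**Multiscale Wasserstein bounds.** The closest results are those of Oko et al. (2023, Lemma D.7) and Azangulov et al. (2024). The former bound $\mathbb W_1$ by a weighted sum of square roots of score errors, using the fact that late errors move a sample only slightly. The latter remove the ambient dimension for smooth densities on manifolds by enforcing consistency of the estimates along the trajectory. Our speed limit builds on both ideas, and we do not claim the exponent $1/2$ for $\mathbb W_1$ as new. What we add is the linear inequality, its validity for arbitrary fields and targets, and its exact minimax order. The discrepancy we use mixes Hellinger and transport behavior, in the spirit of Liero et al. (2018), although its definition differs.

## 3 Problem Setup and Flow-Based Method

**Parametric variational inequalities.** For a random parameter $w\in\mathcal W\subseteq\mathbb R^p$, let $F_w$ be an operator on $\mathbb R^n$. Let $\mathcal X_w$ be a feasible set contained in the closed ball $B_R$ of radius $R$ about the origin. The gap function and the solution set are
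$$G_w(x)\triangleq\sup_{y\in\mathcal X_w}F_w(x)^\top(x-y),\qquad \mathcal S(w)\triangleq\{x\in\mathcal X_w:G_w(x)=0\}.$$
Labels are drawn from a law $\mu_w$ supported on $\mathcal S(w)$.

**Flow matching preliminaries.** For a law $\mu$ on $B_R$, take independent $X_0\sim\mathcal N(0,I)$ and $X_1\sim\mu$, and set $Z_t=(1-t)X_0+tX_1$. The exact velocity is $u^\mu_t(z)\triangleq\mathbb E[X_1-X_0\mid Z_t=z]$. The excess loss of a Borel field $v$ is
$$\mathcal E(v;\mu)\triangleq\int_0^1\mathbb E\|v_t(Z_t)-u_t^\mu(Z_t)\|^2\,dt.$$
For a model $u^\theta_t(x;w)$, with $t$ uniform on $[0,1]$ and $X_1\sim\mu_w$, write
$$\mathcal L(\theta)\triangleq\mathbb E\|u_t^\theta(Z_t;w)-(X_1-X_0)\|^2,\qquad \mathcal E(\theta)\triangleq\mathbb E_w\,\mathcal E(u^\theta(\cdot\,;w);\mu_w).$$
The difference $\mathcal L-\mathcal E$ is nonnegative and independent of $\theta$. Training uses a set $\mathcal D$ of $N$ independent copies of $(t,w,X_0,X_1)$. It returns $\theta_{\mathcal D}$, which minimizes the empirical version of $\mathcal L$ over $\Theta$ up to an error $\eta_{\mathcal D}$.

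**Intrinsic dimension.** For $k\ge1$, we say that a compact set $S$ has *width dimension at most $k$* if, with $\xi\sim\mathcal N(0,I)$,
$$\mathbb E\sup_{y\in S,\ \|y-x\|\le r}\xi^\top(y-x)\le r\sqrt k\qquad\text{for all }x\in S,\ r>0.$$
Fix a $k$ for which this holds on the support of every $\mu_w$. The choice $k=n$ always works, and $k=1$ works for a segment. For a subset of $J$ affine spaces of dimension at most $s$, Gaussian concentration shows that $k=(\sqrt{s+1}+\sqrt{2\log J})^2$ works.

**Solving PVIs by speed-limited sampling.** Fix a number of steps $K\ge2$. Put $\lambda\triangleq150\sqrt{k+\log K}$ and $\beta\triangleq\lambda/R$. For $0\le j\le K$, define
$$x_j\triangleq1-\frac j{K+1},\qquad b_j\triangleq\beta(x_j^{-2}-1),\qquad R_j\triangleq200R\,x_j^2 .$$
The speed limits are $r_j\triangleq R_{j-1}-R_j$. With $\Pi$ denoting Euclidean projection, a field $v$ defines the denoiser
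$$\hat m_a(y)\triangleq\Pi_{B_R}\big(z+(1-t)v_t(z)\big),\qquad t=\frac a{1+a},\quad z=\frac y{a(1+a)} .\tag{1}$$
Draw independent $a_j\sim\mathrm{Unif}[b_{j-1},b_j]$ and $\xi_j\sim\mathcal N(0,I)$ for $1\le j\le K$. Set $a_0=0$ and $\Delta_j=a_j^2-a_{j-1}^2$. Starting from $Y_0=D_0=\hat X_0=0$, iterate
$$
\begin{aligned}
Y_j&=Y_{j-1}+\Delta_jD_{j-1}+\sqrt{\Delta_j}\,\xi_j,\\
D_j&=\hat m_{a_j}(Y_j),\\
\hat X_j&=\hat X_{j-1}+\Pi_{B_{r_j}}(D_j-\hat X_{j-1}).
\end{aligned}\tag{2}
$$
The output $\hat X\triangleq\hat X_K$ lies in $B_R$ and costs $K$ network evaluations. We denote its law by $\mathsf S_K(v)$ and write $\hat\mu^\theta_w\triangleq\mathsf S_K(u^\theta(\cdot\,;w))$.

## 4 Theoretical Analysis

We first bound a discrepancy between $\hat\mu^\theta_w$ and $\mu_w$, and then apply it to distance and gap functions. Appendix A contains the proofs. Each statement names the conditions it uses from the following list.

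- **A1 Operator regularity.** $F_w(x)$ is $L_F$-Lipschitz in $x$, is $\rho_F$-Lipschitz in $w$, and has norm at most $\bar M$ on $\mathcal W\times B_R$.
- **A2 Feasible-set regularity.** Each $\mathcal X_w$ is nonempty, convex, and compact, and $w\mapsto\mathcal X_w$ is $H$-Lipschitz in Hausdorff distance.
- **A3 Solution-distribution regularity.** $\mathbb W_1(\mu_w,\mu_{w'})\le H'\|w-w'\|$.
- **A4 Parameter mass.** Every ball of radius $r\le1$ centered in $\mathcal W$ has probability at least $m_Wr^d$, where $m_W>0$.

The assumptions of Anonymous (2026) imply these with $d=p$. Our A4 also allows lower-dimensional parameter distributions, for which $d<p$.

**Model class.** The uniform and finite-sample statements use two further conditions.

- **M1.** $\|u^\theta\|\le U$, and $u_t^\theta$ is $\rho_t$-Lipschitz in $w$ with $\bar\rho\triangleq\int_0^1\rho_t\,dt<\infty$.
- **M2.** $\Theta\subseteq[-K_\Theta,K_\Theta]^q$ and $\|u_t^\theta(x;w)-u_t^{\theta'}(x;w)\|\le C_\Theta(1+\|x\|)\|\theta-\theta'\|_\infty$.

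The networks of Anonymous (2026, Eq. (7) and Remark B.2) satisfy both. Neither condition asks for continuity in $x$ or $t$.

Throughout, $C,c>0$ denote absolute constants, while $C'$ may depend on $R$ and on the constants in A1–A4 and M1. We abbreviate
$$\Psi(\epsilon)\triangleq\lambda\epsilon+\frac{\lambda^2R}{K}.$$

### 4.1 Distributional Guarantee

For laws with finite first moments, write $\mu f=\int f\,d\mu$ and define
$$\mathbb D(\mu,\nu)\triangleq\sup\Big\{\big(\sqrt{\mu f}-\sqrt{\nu f}\big)^2:\ f\ge0,\ f\text{ is 1-Lipschitz}\Big\}.$$
The function $\sqrt{\mathbb D}$ satisfies the triangle inequality. Also $\mathbb D\le\mathbb W_1$, since $(\sqrt a-\sqrt b)^2\le|a-b|$.

For laws on $B_R$, a test function need only be defined on $B_R$, since it can be composed with $\Pi_{B_R}$. A Kantorovich potential can be shifted to take values in $[0,2R]$ there, so
$$\mathbb W_1^2\le8R\,\mathbb D,\qquad \mathbb W_2^2\le2R\,\mathbb W_1.\tag{3}$$
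The advantage of $\mathbb D$ is that $\mu f=0$ implies $\nu f\le\mathbb D(\mu,\nu)$, with no square root.

**Theorem 4.1.** *Let $w$ be independent of $\mathcal D$ and let $\delta\in(0,1)$.*

(a) ***Linear bound.*** *For every Borel field $v$ and every law $\mu$ on $B_R$ whose support has width dimension at most $k$,*
$$\mathbb D(\mathsf S_K(v),\mu)\le C\sqrt{k+\log K}\;\mathcal E(v;\mu)+\frac{CR(k+\log K)}{K}.$$
*In particular, for every $\theta$,*
$$\mathbb E_w\Big[\mathbb D(\hat\mu_w^\theta,\mu_w)+R^{-1}\mathbb W_1^2(\hat\mu_w^\theta,\mu_w)+R^{-3}\mathbb W_2^4(\hat\mu_w^\theta,\mu_w)\Big]\le C\,\Psi(\mathcal E(\theta)).$$

(b) ***High-probability and uniform bounds.*** *For every $\theta$, we have $\mathbb D(\hat\mu^\theta_w,\mu_w)\le C\Psi(\mathcal E(\theta)/\delta)$ with probability at least $1-\delta$ over $w$. If A3, A4, and M1 hold and $\mathcal E(\theta)\le1$, then*
$$\sup_{w\in\mathcal W}\mathbb D(\hat\mu^\theta_w,\mu_w)\le C'\,\Psi\big(\mathcal E(\theta)^{1/(d+1)}\big).$$

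(c) ***Sample-based bound.*** *Assume A3, A4, M1, and M2, and define*
$$\mathcal E_{N,\delta}\triangleq12\inf_{\theta\in\Theta}\mathcal E(\theta)+4\eta_{\mathcal D}+\frac{CM_N^2\,\Gamma_N}{N},\tag{4}$$
*where $M_N=U+R+\sqrt n+2\sqrt{\log(2N/\delta)}$ and $\Gamma_N=q\log(1+2K_\Theta C_\Theta N)+\log(4/\delta)$. With probability at least $1-\delta$ over $(\mathcal D,w)$, whenever $\mathcal E_{N,\delta/2}\le1$,*
$$\mathbb D(\hat\mu_w^{\theta_{\mathcal D}},\mu_w)\le C'\Psi(\epsilon_{N,\delta}),\qquad \epsilon_{N,\delta}\triangleq\min\Big\{\mathcal E_{N,\delta/2}\,\delta^{-1},\ \mathcal E_{N,\delta/2}^{1/(d+1)}\Big\}.$$

Both branches in (c) involve only the excess loss. The approximation term in (4) has no floor independent of the model class, because bounded Lipschitz fields are dense in $L^2$. The sampler does not need to know the loss, and $K=N$ makes the discretization term $\widetilde O(1/N)$.

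### 4.2 Feasibility Guarantee

The distance to $\mathcal S(w)$ is nonnegative and Lipschitz, and it vanishes on the labels. It therefore inherits the linear rate.

**Theorem 4.2 (Feasibility Guarantees).** *Assume A1 and A2, and draw $\hat X\sim\hat\mu_w^{\theta_{\mathcal D}}$.*

(a) ***Expected distance.***
$$\mathbb E[\operatorname{dist}(\hat X,\mathcal X_w)\mid\mathcal D]\le\mathbb E[\operatorname{dist}(\hat X,\mathcal S(w))\mid\mathcal D]\le C\,\Psi(\mathcal E(\theta_{\mathcal D})).$$

(b) ***High-probability feasibility.*** *Assume also A4, M1, and M2. With probability at least $1-\delta$ over $(\mathcal D,w)$, whenever $\mathcal E_{N,\delta/2}\le1$,*
$$\mathbb E[\operatorname{dist}(\hat X,\mathcal X_w)\mid\mathcal D,w]\le C'\Psi(\epsilon_{N,\delta}).$$
*Under A3, the same holds with $\mathcal S(w)$ in place of $\mathcal X_w$.*

(c) ***Coverage.*** *If $\mu_w(A)\ge\alpha>0$ and $r>4\,\mathbb D(\hat\mu_w^{\theta_{\mathcal D}},\mu_w)/\alpha$, then $M$ independent samples contain a point within distance $r$ of $A$ with probability at least $1-e^{-M\alpha/4}$.*

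Part (c) shows that every solution branch with positive label mass remains available for downstream selection, at the same linear accuracy. A final projection onto $\mathcal X_w$ gives exact feasibility and does not increase $\mathbb D(\cdot,\mu_w)$, because $f\circ\Pi_{\mathcal X_w}$ is again a test function and has the same mean under $\mu_w$.

### 4.3 VI-Stationarity Guarantee

**Theorem 4.3 (Stationarity Guarantees).** *Assume A1 and A2, draw $\hat X\sim\hat\mu_w^{\theta_{\mathcal D}}$, and let $\rho_G\triangleq2RL_F+\bar M$.*

(a) ***Expected stationarity.*** $\mathbb E[\,|G_w(\hat X)|\mid\mathcal D]\le C\rho_G\,\Psi(\mathcal E(\theta_{\mathcal D}))$.

(b) ***High-probability stationarity.*** *Assume also A4, M1, and M2. With probability at least $1-\delta$ over $(\mathcal D,w)$, whenever $\mathcal E_{N,\delta/2}\le1$,*
$$\mathbb E[\,|G_w(\hat X)|\mid\mathcal D,w]\le C'\Psi(\epsilon_{N,\delta}).$$

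Neither part needs monotonicity or A3, so the labeling solver may jump between solution branches. The proof also shows that the second branch of (b) holds simultaneously for all $w$.

### 4.4 Optimality

A *sampler* is any map $\mathsf S$ from Borel fields to laws with finite first moment. It may inspect the entire field and use unlimited computation, but it has no other access to the instance. Call $(v,\mu)$ *$\ell$-admissible* if $\mu$ is a law on $B_R$, its support has width dimension at most $k$, and $\mathcal E(v;\mu)\le\ell$.

**Theorem 4.4 (Lower Bounds).** *In (a) and (b), let $1\le k\le n$ be an integer and let $0<\ell\le R/\sqrt k$.*

(a) ***Exact minimax order.*** *Up to absolute constant factors,*
$$\inf_{\mathsf S}\ \sup_{(v,\mu)\ \ell\text{-admissible}}\mathbb D(\mathsf S(v),\mu)\asymp\ell\sqrt{k+\log(eR/\ell)}.$$
*The sampler $\mathsf S_K$ with $K=\lceil k(eR/\ell)^2\rceil$ attains this order.*

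(b) ***Stationarity and Wasserstein error.*** *For every sampler there are an $\ell$-admissible pair and a VI on $B_R$, with solution set $\mathcal S=\operatorname{supp}\mu$ and $\rho_G\le8R$, such that*
$$\mathbb E\operatorname{dist}(\hat X,\mathcal S)\ge c\sqrt k\,\ell,\qquad \mathbb E\,G(\hat X)\ge cR\sqrt k\,\ell .$$
*Each of $\mathbb W_1^2(\mathsf S(v),\mu)\ge cR\sqrt k\,\ell$ and $\mathbb W_2^4(\mathsf S(v),\mu)\ge cR^3\sqrt k\,\ell$ also holds for some $\ell$-admissible pair.*

(c) ***Parameter dependence.*** *Let $w$ be uniform on $[0,1]^d$, and let $0<\ell\le1$, $0<\delta\le1/4$, and $U=\sqrt{2\log(6/\ell)}$. Allow the sampler to depend measurably on $w$. There are a PVI satisfying A1–A4, with constants depending only on $d$, and a field satisfying M1 with $\bar\rho=0$ and mean excess loss at most $\ell$, such that with probability at least $2\delta$ over $w$,*
$$\mathbb E[G_w(\hat X)\mid w]\ge c_d\min\big\{\ell/(U\delta),\ (\ell/U)^{1/(d+1)}\big\},$$
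*where $c_d>0$ depends only on $d$.*

Thus the exponent $1$ for stationarity and the exponent $1/2$ for $\mathbb W_1$ and $\mathbb W_2^2$ are the best possible under these hypotheses. The earlier bound $\mathbb W_2^2\le\kappa^2\mathcal L$ has a larger formal exponent, but the next result shows that it is never small.

**Proposition 4.5.** *Let $u_t^\theta$ be $\kappa_t$-Lipschitz in $x$, with $\kappa=\exp\int_0^1\kappa_t\,dt<\infty$. Then $\kappa^2\mathcal L(\theta)\ge n$. If each $\mu_w$ is supported in an affine hyperplane, then also $\kappa^2\mathcal E(\theta)\ge1$.*

The hyperplane condition holds for traffic flows, mixed strategies, and unique solutions. In those cases the excess-risk refinement in Anonymous (2026, Remark A.1) cannot tend to zero either.

## 5 Conclusion

A trained flow-matching model yields PVI solutions whose residuals are proportional to its excess loss. A speed-limited sampler attains this rate without spatial regularity of the network, and no sampler can improve the order of the underlying distributional bound.

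**Future work.** Our results do not cover the unmodified ODE sampler. We have not optimized the numerical constants or the number of steps, and we have not tested the sampler empirically. Quantitative approximation rates for specific PVI families would make the first term of (4) explicit.

---

# Appendix

## A Proofs of Main Theorems

Let $X\sim\mu$, let $\mathrm B$ be an independent Brownian motion, and put $Y(s)=sX+\mathrm B(s)$. Define
$$m_a(y)\triangleq\mathbb E[X\mid Y(a^2)=y],\qquad V(a)\triangleq\mathbb E\|X-m_a(Y(a^2))\|^2,$$
$$\operatorname{err}(a)\triangleq\mathbb E\|\hat m_a(Y(a^2))-m_a(Y(a^2))\|^2 .$$
The likelihood of $X=x$ given the path up to time $s$ is proportional to $\exp(x^\top Y(s)-s\|x\|^2/2)$. Hence $Y(s)$ is sufficient for that path, and $V$ is nonincreasing. We use the I-MMSE identity (Guo et al., 2005):
$$I(X;Y(a^2))=\frac12\int_0^{a^2}V(\sqrt s)\,ds.\tag{5}$$
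The auxiliary lemmas are proved in Appendix B.

### A.1 Proof of Theorem 4.1

*Proof.* **(a).** Let $h_j=b_j-b_{j-1}=\int_{x_j}^{x_{j-1}}2\beta x^{-3}dx$. Since $x_{j-1}\le2x_j$, the definitions give, for $1\le j\le K$,
$$R_{j-1}\le4R_j,\quad R_j(\beta+b_j)=200\lambda,\quad r_j=\frac{h_jR_jR_{j-1}}{200\lambda},\quad h_j\le\frac{16\beta}K\Big(1+\frac{b_{j-1}}\beta\Big)^{3/2}.\tag{6}$$
Shifting the integral by $1/(K+1)$ also gives $h_j\le8h_{j-1}$ for $j\ge2$.

Let $Q$ denote the law of the sampler. We compare it with a reference law $P$. Under $P$, the grid $a_{1:K}$ has the same distribution and is independent of $(X,\mathrm B)$, and $Y_j=Y(a_j^2)$. Under both laws, $D_j$ and $\hat X_j$ are computed by the last two lines of (2). Let $P_j$ and $Q_j$ be the two laws of $(a_{1:K},Y_{1:j})$, and let $\tilde\mu$ be the law of $\hat X_K$ under $P$.

*Step 1: decomposition into small nonnegative increments.* Fix a nonnegative 1-Lipschitz $f$ and set
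$$f_j\triangleq\big(f(\hat X_j)-R_j+R_K\big)_+,\qquad g_j\triangleq f_j-f_{j-1}.$$
By the speed limit, the expression inside the positive part changes at step $j$ by
$$f(\hat X_j)-f(\hat X_{j-1})+r_j\in[0,2r_j].$$
Thus $0\le g_j\le2r_j$, and $g_j$ is a function of $(a_{1:K},Y_{1:j})$. Moreover $f(\hat X_K)=f_0+\sum_jg_j$, where $f_0\ge0$ is deterministic. The reverse triangle inequality, first in $\mathbb R^{K+1}$ and then in $L^2$, gives
$$
\Big(\sqrt{\mathbb E_Pf(\hat X_K)}-\sqrt{\mathbb E_Qf(\hat X_K)}\Big)^2
\le\sum_j\Big(\sqrt{\mathbb E_Pg_j}-\sqrt{\mathbb E_Qg_j}\Big)^2
\le\sum_j\int g_j\big(\sqrt{dP_j}-\sqrt{dQ_j}\big)^2 .
$$
Since $\int(\sqrt{dP_j}-\sqrt{dQ_j})^2\le\mathrm{KL}(P_j\|Q_j)$, we obtain
$$\mathbb D(\mathsf S_K(v),\tilde\mu)\le2\sum_{j=1}^Kr_j\,\mathrm{KL}(P_j\|Q_j).\tag{7}$$

*Step 2: the weighted entropy sum.* Condition on the grid. Let $c_j$ be the $P$-expected relative entropy of the conditional law of $Y_j$ given $Y_{<j}$ under $P$ with respect to that under $Q$. Given $X$ and the past, the increment under $P$ is $\mathcal N(\Delta_jX,\Delta_jI)$. Given the past, the increment under $Q$ is $\mathcal N(\Delta_jD_{j-1},\Delta_jI)$. Inserting the former density in the log-likelihood ratio yields
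$$c_j=\frac{\Delta_j}2\,\mathbb E_P\|X-D_{j-1}\|^2-I(X;Y_j\mid Y_{<j}).$$
By sufficiency and (5), the mutual information equals $\frac12\int_{a_{j-1}^2}^{a_j^2}V(\sqrt s)\,ds$, which is at least $\Delta_jV(a_j)/2$. Orthogonality of conditional expectation therefore gives
$$c_j\le\frac{\Delta_j}2\big[\operatorname{err}(a_{j-1})+V(a_{j-1})-V(a_j)\big]\qquad(j\ge2).$$
For the first step, $c_1\le h_1^2R^2/2\le128\lambda^2/K^2$.

For $j\ge2$ we have $\Delta_j/2\le(h_j+h_{j-1})b_j\le9h_{j-1}b_j$, and (6) gives $R_{j-1}b_j\le800\lambda$. The chain rule reads $\mathrm{KL}(P_j\|Q_j)=\sum_{i\le j}\mathbb Ec_i$, where the expectation is over the grid. Since $\sum_{j\ge i}r_j\le R_{i-1}$,
$$
\sum_jr_j\mathrm{KL}(P_j\|Q_j)\le\sum_jR_{j-1}\mathbb Ec_j
\le\frac{C\lambda^2R}{K^2}+C\lambda\sum_{j=1}^{K-1}h_j\,\mathbb E\big[\operatorname{err}(a_j)+V(a_j)-V(a_{j+1})\big].
$$
Because $a_j$ is uniform on an interval of length $h_j$, Lemma B.1 gives
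$$\sum_{j=1}^Kh_j\,\mathbb E\operatorname{err}(a_j)=\int_0^{b_K}\operatorname{err}(a)\,da\le\mathcal E(v;\mu).\tag{8}$$

By Lemma B.2, $V(a)\le\min\{R^2,\lambda^2/a^2\}\le4R^2(1+a/\beta)^{-2}$. Together with (6) and $a_j\ge b_{j-1}$, this implies
$$h_j\le\frac{16\beta}K\Big(\frac{4R^2}{V(a_j)}\Big)^{3/4}\qquad\text{whenever }V(a_j)>0.$$
Terms with $V(a_j)=0$ contribute nothing to the next sum. Hence, for every grid,
$$\sum_{j=1}^{K-1}h_j\big(V(a_j)-V(a_{j+1})\big)\le\frac{16\beta}K\int_0^{R^2}\Big(\frac{4R^2}y\Big)^{3/4}dy\le\frac{C\lambda R}K .$$
Substituting in (7), we conclude that
$$\mathbb D(\mathsf S_K(v),\tilde\mu)\le C\,\Psi(\mathcal E(v;\mu)).\tag{9}$$

*Step 3: the output tracks $X$ under $P$.* Put
$$\phi_j=\|\hat X_j-X\|,\qquad \zeta_j=\|D_j-X\|,\qquad \psi_j=(\phi_j-R_j/4)_+ .$$
Then $\psi_0=0$, and the speed limit gives $\psi_j\le\psi_{j-1}+\frac54r_j$.

We claim that $\zeta_j\le R_j/8$ implies $\psi_j\le\psi_{j-1}$. Write $\hat X_j=(1-\alpha)\hat X_{j-1}+\alpha D_j$ with $\alpha=\min\{1,r_j/\|D_j-\hat X_{j-1}\|\}$. By convexity, $\phi_j\le(1-\alpha)\phi_{j-1}+\alpha\zeta_j$. If $\alpha=1$ or $\phi_{j-1}\le R_j/4$, it follows that $\psi_j=0$. Otherwise $\alpha\ge r_j/(\phi_{j-1}+\zeta_j)$ and $\phi_{j-1}>2\zeta_j$, so
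$$\phi_j\le\phi_{j-1}-r_j\,\frac{\phi_{j-1}-\zeta_j}{\phi_{j-1}+\zeta_j}\le\phi_{j-1}-\frac{r_j}3 .$$
The threshold $R_j/4$ decreases by only $r_j/4$, which proves the claim. Consequently,
$$\mathbb E_P\phi_K\le\frac{R_K}4+\frac54\sum_jr_j\,P(\zeta_j>R_j/8).$$

By Lemma B.2, with probability at least $1-1/K$,
$$\|m_{a_j}(Y_j)-X\|\le\min\Big\{2R,\frac\lambda{a_j}\Big\}\le\frac{3R}{1+a_j/\beta}\le3Rx_{j-1}^2\le\frac{R_j}{16}.$$
Markov's inequality applied to $\|D_j-m_{a_j}(Y_j)\|^2$ then gives
$$P(\zeta_j>R_j/8)\le\frac1K+\frac{256\,\mathbb E\operatorname{err}(a_j)}{R_j^2}.$$
By (6), $r_j/R_j^2\le h_j/(50\lambda)$. Using (8) and $\sum_jr_j\le200R$, we obtain
$$\mathbb D(\tilde\mu,\mu)\le\mathbb W_1(\tilde\mu,\mu)\le\mathbb E_P\phi_K\le C\Big(\frac RK+\frac{\mathcal E(v;\mu)}\lambda\Big).\tag{10}$$
Since $\lambda\ge1$, the triangle inequality for $\sqrt{\mathbb D}$ combines (9) and (10) into the first claim. The second claim follows from (3) and averaging over $w$.

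**(b).** The first statement follows from (a) and Markov's inequality for the excess loss at $w$. For the second, take $r\in(0,1]$ with $r^{d+1}\ge\mathcal E(\theta)$, and let $w'$ be given by Lemma B.3. By A3,
$$\mathbb D(\hat\mu_w^\theta,\mu_w)\le2\,\mathbb D(\hat\mu_w^\theta,\mu_{w'})+2H'r\le C'\Psi(r).$$
Now take the infimum over such $r$.

**(c).** Apply Lemma B.4 and part (b), each at level $\delta/2$, and take a union bound. ∎

### A.2 Proof of Theorem 4.2

*Proof.* Write $\hat\mu_w=\hat\mu_w^{\theta_{\mathcal D}}$. For a nonnegative $L$-Lipschitz function $f$ on $B_R$ and any $w'$, the definition of $\mathbb D$ gives
$$\hat\mu_wf\le2\,\mu_{w'}f+2L\,\mathbb D(\hat\mu_w,\mu_{w'}).\tag{11}$$

**(a).** Take $w'=w$ and $f=\operatorname{dist}(\cdot,\mathcal S(w))$, so that $\mu_wf=0$. Then apply Theorem 4.1(a).

**(b).** Work on the event of Lemma B.4 at level $\delta/2$, and take $f=\operatorname{dist}(\cdot,\mathcal X_w)$. The first branch follows from (11) with $w'=w$ and the first statement of Theorem 4.1(b) at level $\delta/2$.

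For the second branch, take $r=\mathcal E_{N,\delta/2}^{1/(d+1)}$ and $w'$ from Lemma B.3. Assumption A2 gives $\mu_{w'}f\le Hr$, so (11) gives $\hat\mu_wf\le C'\Psi(r)$. The statement for $\mathcal S(w)$ follows directly from Theorem 4.1(c).

**(c).** For $f=(r-\operatorname{dist}(\cdot,A))_+$ we have
$$\sqrt{r\,\hat\mu_w(\operatorname{dist}(\cdot,A)<r)}\ge\sqrt{\hat\mu_wf}\ge\sqrt{r\alpha}-\sqrt{\mathbb D(\hat\mu_w,\mu_w)}\ge\tfrac12\sqrt{r\alpha}.$$
Each sample therefore succeeds with probability at least $\alpha/4$. ∎

### A.3 Proof of Theorem 4.3

*Proof.* For $y\in B_R$, the map $x\mapsto F_w(x)^\top(x-y)$ is $\rho_G$-Lipschitz on $B_R$. The same is therefore true of $f=|G_w|$, and $\mu_wf=0$. Part (a) and the first branch of (b) now follow exactly as in Appendix A.2.

Changing first the operator and then the feasible set shows that
$$|G_w(x)-G_{w'}(x)|\le(2R\rho_F+\bar MH)\|w-w'\|\qquad(x\in B_R).$$
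Since $G_{w'}=0$ on the support of $\mu_{w'}$, the point $w'$ of Lemma B.3 satisfies $\mu_{w'}f\le C'r$. Inequality (11) with $r=\mathcal E_{N,\delta/2}^{1/(d+1)}$ gives the second branch. ∎

### A.4 Proof of Theorem 4.4

*Proof.* Each construction provides one field that is accurate for two different targets. We prove (b) first.

**(b).** Fix $s\in(0,R/2]$ and put $J=2^{k-1}$. By volume comparison, the ball of radius $s$ in $\mathbb R^k\subseteq\mathbb R^n$ contains points $z_1,\dots,z_{2J}$ at mutual distance at least $s/2$. For signs $\epsilon_1,\dots,\epsilon_J$ and $\alpha\in[-1,1]$, set
$$\nu_\alpha=\frac1{2J}\sum_{i=1}^J\big[(1+\alpha\epsilon_i)\delta_{z_i}+(1-\alpha\epsilon_i)\delta_{z_{J+i}}\big].$$
These laws have supports of width dimension at most $k$.

Let $\varphi_i$ be the density of $\mathcal N(z_i,\sigma^2I)$, and let $p_\alpha$ be the density of $\nu_\alpha*\mathcal N(0,\sigma^2I)$. Put $\chi_\sigma=\int(p_1-p_0)^2/p_0$. Then $\mathrm{KL}(p_\alpha\|p_0)\le\alpha^2\chi_\sigma$, and $\chi_\sigma\le1$ because $|p_1-p_0|\le p_0$. For independent uniform signs, the usual soft-covering calculation gives
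$$\mathbb E\chi_\sigma=\frac1{4J^2}\sum_{i=1}^J\int\frac{(\varphi_i-\varphi_{J+i})^2}{p_0}\le\frac1{2J^2}\sum_{i=1}^{2J}\chi^2(\varphi_i\|p_0)\le\frac{e^{4s^2/\sigma^2}-1}J .$$
The last step uses convexity of $\chi^2$ in its second argument and the identity $\chi^2(\varphi_i\|\varphi_j)=e^{\|z_i-z_j\|^2/\sigma^2}-1$.

Split the integral over $\sigma$ at $4s/\sqrt k$ and use $e^y-1\le ye^y$. This yields
$$\mathbb E\int_0^\infty\chi_\sigma\,d\sigma\le\frac{4s}{\sqrt k}+\frac{s\sqrt k\,e^{k/4}}{2^{k-1}}\le\frac{6s}{\sqrt k}.$$
Fix signs for which the integral is at most this value, and let $v=u^{\nu_0}$. By Lemma B.5,
$$\mathcal E(v;\nu_{\pm\alpha})\le6\alpha^2s/\sqrt k.\tag{12}$$

For the Wasserstein bounds, take $s=R/2$ and $\alpha=(\sqrt k\,\ell/(3R))^{1/2}$. By (12), both pairs $(v,\nu_{\pm\alpha})$ are $\ell$-admissible. Every coupling of the two targets moves mass at least $\alpha$ by at least $R/4$. Hence $\mathbb W_1(\nu_\alpha,\nu_{-\alpha})\ge\alpha R/4$ and $\mathbb W_2^2(\nu_\alpha,\nu_{-\alpha})\ge\alpha R^2/16$. The triangle inequality gives both claims.

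For the distance bound, take $\alpha=1$ and $s=\sqrt k\,\ell/6$. Both pairs $(v,\nu_{\pm1})$ are $\ell$-admissible, and the two supports are at distance at least $s/2$. One of these supports, which we call $\mathcal S$, therefore satisfies $\mathbb E\operatorname{dist}(\hat X,\mathcal S)\ge s/4$.

To realize $\mathcal S$ as a solution set, pick $z\in\mathcal S$ and define
$$F(x)=\operatorname{dist}(x,\mathcal S)\,\frac{x-z}{\|x-z\|},\qquad F(z)=0.$$
This operator is 3-Lipschitz, because $\operatorname{dist}(x,\mathcal S)\le\|x-z\|$ and the unit vectors at $x$ and $x'$ differ by at most $2\|x-x'\|/\|x-z\|$. It is bounded by $2R$ on $B_R$, so $\rho_G\le8R$. For $x\ne z$, the point $y=z-\frac R2(x-z)/\|x-z\|$ lies in $B_R$ and shows that
$$G(x)\ge\tfrac R2\operatorname{dist}(x,\mathcal S).$$
Since $F$ vanishes on $\mathcal S$, the solution set is exactly $\mathcal S$, and the gap bound follows.

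**(a).** The distance bound in (b) gives $\mathbb D\ge c\sqrt k\,\ell$. For the logarithmic term, take a point $z$ with $\|z\|=R$ and set
$$\pi=\frac{\ell}{10R}\sqrt{\log(eR/\ell)},\qquad \nu=(1-\pi)\delta_0+\pi\delta_z,\qquad \Lambda=\tfrac12\log(1/\pi).$$
Since $y\log(e/y)\le1$ on $(0,1]$, we have $\pi^2\le\ell/(100R)$. In particular, $\pi\le1/10$ and $\Lambda\ge\frac14\log(eR/\ell)$.

At noise level $\sigma$, the smoothed density of $\nu$ is at least $1-\pi$ times that of $\delta_0$. The relative entropy of the latter with respect to the former is thus at most $-\log(1-\pi)\le2\pi$. By the $\chi^2$ bound, it is also at most $2\pi^2(e^{R^2/\sigma^2}-1)$. Splitting the integral in Lemma B.5 at $R/\sqrt\Lambda$ gives
$$\mathcal E(u^\nu;\delta_0)\le\frac{2\pi R}{\sqrt\Lambda}\big(1+\Lambda e^{-\Lambda}\big)\le\frac{3\pi R}{\sqrt\Lambda}\le\ell .$$
Also $\mathcal E(u^\nu;\nu)=0$, so both pairs are $\ell$-admissible. The test function $\|x\|$ gives $\mathbb D(\delta_0,\nu)\ge\pi R$. Every sampler therefore has error at least $\pi R/4$ on one of the two targets. The larger of our two lower bounds has the stated order.

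For the upper bound, the stated $K$ satisfies $\lambda\le C\sqrt{k+\log(eR/\ell)}$ and $\lambda R/K\le C\ell$. Theorem 4.1(a) then applies.

**(c).** Put
$$\ell'=\frac{\ell}{30\cdot2^dU},\qquad s=\max\{(4\delta)^{1/d},\ \ell'^{\,1/(d+1)}\},\qquad r=\frac{\ell'}{s^d}.$$
Then $r=\min\{\ell'/(4\delta),\ \ell'^{\,1/(d+1)}\}$, with $r\le s\le1$ and $r\le1/2$. Let $g(w)=(r-\operatorname{dist}(w,[0,s]^d))_+$, so that $\mathbb Eg\le r(2s)^d$.

Consider the two PVIs on $[-1,1]$ with $F_w^\pm(x)=x\mp g(w)$. Their unique solutions are $\pm g(w)$, they satisfy A1–A4, and $G_w^\pm(x)\ge\frac12|x\mp g(w)|$ for every real $x$.

Use the field $v_t(x)=-\Pi_{[-U,U]}(x/(1-t))$. The exact velocity at $Z_t$ is $\pm g-X_0$, so the velocity error is at most
$$g+(|X_0|-U)_++\min\{g/(1-t),\,2U\}.$$
We have $\mathbb E(|X_0|-U)_+^2\le e^{-U^2/2}$, and the square of the last term has time integral at most $4Ug$. For either sign, the mean excess loss is therefore at most
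$$3e^{-U^2/2}+15U\,\mathbb Eg\le\ell .$$
On $[0,s]^d$ we have $G_w^++G_w^-\ge r$ pointwise. For one of the two signs, the expected gap is thus at least $r/2$ on a set of parameters of measure at least $s^d/2\ge2\delta$. ∎

### A.5 Proof of Proposition 4.5

*Proof.* Let $g_t=(1-(1-t)\kappa_t)_+$ and $h=\int_0^1g_t^2\,dt$. Then $h\le1$, and $h>0$ because $\kappa_t$ is integrable.

Fix $t$, $w$, and $X_1$. The residual $T(x)=x+u_t^\theta((1-t)x+tX_1;w)-X_1$ satisfies $\|T(x)-T(x')\|\ge g_t\|x-x'\|$. With an independent copy $X_0'$ of $X_0$,
$$\mathbb E\|T(X_0)\|^2\ge\tfrac12\,\mathbb E\|T(X_0)-T(X_0')\|^2\ge ng_t^2.$$
Hence $\mathcal L(\theta)\ge nh$.

Next, $\kappa_t\ge(1-g_t)/\max\{1-t,h\}$. Integrating and applying Cauchy–Schwarz gives
$$\log\kappa\ge1+\log(1/h)-\sqrt{h\,(2/h-1)} .$$
Since $\log(1/h)\ge1-h$ and $2\sqrt{2-h}\le3-h$,
$$\log(\kappa^2h)\ge2+\log(1/h)-2\sqrt{2-h}\ge0 .$$
This proves $\kappa^2\mathcal L(\theta)\ge n$.

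If $\mu_w$ lies in a hyperplane, the normal component of $X_1-X_0$ is a function of $Z_t$ for $t<1$. It therefore equals the normal component of the exact velocity. Apply the first argument to this one coordinate, conditioning also on the remaining coordinates of $X_0$. The result is $\mathcal E(\theta)\ge h$, so $\kappa^2\mathcal E(\theta)\ge1$. ∎

## B Supplementary Technical Lemmas

### B.1 Velocity Error and Denoising Error

**Lemma B.1.** *We have $\int_0^\infty\operatorname{err}(a)\,da\le\mathcal E(v;\mu)$. Equality holds if $v=u^\nu$ for a law $\nu$ on $B_R$.*

*Proof.* With $t=a/(1+a)$, the pair $\big(X,\,Y(a^2)/(a(1+a))\big)$ has the law of $(X_1,Z_t)$. Since $X_1=Z_t+(1-t)(X_1-X_0)$, we have $m_a(y)=z+(1-t)u_t^\mu(z)$ in the notation of (1). This point lies in $B_R$, so the projection in (1) cannot increase the error:
$$\operatorname{err}(a)\le(1-t)^2\,\mathbb E\|v_t(Z_t)-u_t^\mu(Z_t)\|^2 .$$
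Integrate using $da=dt/(1-t)^2$. When $v=u^\nu$, the projection is inactive and equality holds. ∎

### B.2 Concentration of the Posterior Mean

**Lemma B.2.** *If $S=\operatorname{supp}\mu$ has width dimension at most $k$, then for every $a>0$,*
$$V(a)\le\lambda^2/a^2,\qquad \mathbb P\big(\|X-m_a(Y(a^2))\|>\lambda/a\big)\le1/K .$$

*Proof.* We use the localization argument for least squares (Wainwright, 2019, Chapter 13). Write $Y(a^2)/a^2=X+\xi/a$, and let $T$ be a measurably chosen nearest point of $S$ to this vector. Comparing $T$ with $X$ gives $a\|T-X\|^2\le2\xi^\top(T-X)$.

Condition on $X$ and let $s\ge8\sqrt k$. If $s<a\|T-X\|\le2s$, then
$$\frac a{2s}\sup_{y\in S,\ \|y-X\|\le2s/a}\xi^\top(y-X)\ge\frac s4 .$$
The left side is a 1-Lipschitz function of $\xi$ with mean at most $\sqrt k\le s/8$. By Gaussian concentration, this event has probability at most $e^{-s^2/128}$. Summing over $s,2s,4s,\dots$ gives
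$$\mathbb P(a\|T-X\|>s)\le2e^{-s^2/128}.$$
Integrating this tail with moment order $\alpha=2+\log K$ yields
$$a\|T-X\|_{L^\alpha}\le8\sqrt k+\sqrt{128\alpha}\le24\sqrt{k+\log K}.$$
Since $T$ is a function of $Y(a^2)$,
$$X-m_a(Y(a^2))=(X-T)-\mathbb E[X-T\mid Y(a^2)].$$
Its $L^\alpha$ norm is therefore at most $48\sqrt{k+\log K}/a\le\lambda/(ea)$. The first claim follows because $\alpha\ge2$. The second follows from Markov's inequality and $e^{-\alpha}\le1/K$. ∎

### B.3 Comparison with a Nearby Instance

**Lemma B.3.** *Assume A4 and M1, and suppose $\mathcal E(\theta)\le r^{d+1}$ for some $r\in(0,1]$. For every $w\in\mathcal W$ there is $w'\in\mathcal W$ with $\|w-w'\|\le r$ and $\mathbb D(\hat\mu_w^\theta,\mu_{w'})\le C'\Psi(r)$.*

*Proof.* By A4, the average excess loss over the ball of radius $r$ about $w$ is at most $\mathcal E(\theta)/(m_Wr^d)\le r/m_W$. Choose $w'$ in this ball whose excess loss is at most that value. By M1,
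$$\|u_t^\theta(x;w)-u_t^\theta(x;w')\|^2\le2U\rho_tr .$$
Hence $\mathcal E(u^\theta(\cdot\,;w);\mu_{w'})\le(2/m_W+4U\bar\rho)\,r$. Apply Theorem 4.1(a) to the field at $w$ and the target at $w'$. ∎

### B.4 Generalization Bound

The next lemma uses the standard Bernstein argument for least squares (Györfi et al., 2002, Chapter 11). Fast rates for flow matching are also studied by Sahoo et al. (2026).

**Lemma B.4.** *Under M1 and M2, $\mathcal E(\theta_{\mathcal D})\le\mathcal E_{N,\delta}$ with probability at least $1-\delta$.*

*Proof.* Write $M=M_N\ge1$, $T=X_1-X_0$, and $\Omega=\{\|X_0\|\le M-R\}$. Gaussian concentration gives $\mathbb P(\Omega^c)\le(\delta/(2N))^2$. Let $\tilde T=T\mathbf 1_\Omega$. Let $u$ and $\tilde u$ be the conditional means of $T$ and $\tilde T$ given $(t,w,Z_t)$. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E\|u-\tilde u\|^2\le\big(\mathbb E\|T\|^4\,\mathbb P(\Omega^c)\big)^{1/2}\le CM^2/N.\tag{13}$$

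Put $\Xi_\theta=\|u^\theta-\tilde T\|^2-\|\tilde u-\tilde T\|^2$. The vectors $u^\theta$, $\tilde u$, and $\tilde T$ all have norm at most $M$, so
$$\mathbb E\Xi_\theta=\mathbb E\|u^\theta-\tilde u\|^2,\qquad|\Xi_\theta|\le4M^2,\qquad\mathbb E\Xi_\theta^2\le16M^2\,\mathbb E\Xi_\theta .$$
The set $\Theta$ has a $1/(C_\Theta N)$-net in $\|\cdot\|_\infty$ with at most $(1+2K_\Theta C_\Theta N)^q$ points. Write $\mathbb E_N$ for the empirical mean. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ every net point satisfies
$$|\mathbb E_N\Xi_\theta-\mathbb E\Xi_\theta|\le\tfrac12\,\mathbb E\Xi_\theta+CM^2\Gamma_N/N.\tag{14}$$

With probability at least $1-\delta/2$, all samples lie in $\Omega$. In that case $\|Z_t\|\le M$ at every sample, and we also have $\mathbb E\|Z_t\|\le M$. By M2, passing to the nearest net point changes each of the two means by at most $4M(1+M)/N$. Thus (14) holds on all of $\Theta$, with a larger $C$.

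On the same event, $\mathbb E_N\Xi_\theta$ differs from the empirical loss by a quantity independent of $\theta$. Therefore, for every $\theta\in\Theta$,
$$\mathbb E\Xi_{\theta_{\mathcal D}}\le3\,\mathbb E\Xi_\theta+2\eta_{\mathcal D}+CM^2\Gamma_N/N,$$
where the expectations are over a fresh sample. Applying (13) and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ on each side gives (4). ∎

### B.5 Excess Loss as Integrated Relative Entropy

**Lemma B.5.** *For laws $\mu,\nu$ on $B_R$ and $\gamma_\sigma=\mathcal N(0,\sigma^2I)$,*
$$\mathcal E(u^\nu;\mu)=\int_0^\infty\mathrm{KL}(\mu*\gamma_\sigma\,\|\,\nu*\gamma_\sigma)\,d\sigma .$$

*Proof.* Take $v=u^\nu$, so that $\hat m_a$ is the posterior mean under the prior $\nu$. Under either prior, $Y(s)$ is a diffusion whose drift is the corresponding bounded posterior mean. Girsanov's theorem and sufficiency of the endpoint give the mismatched-estimation identity of Verdú (2010):
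$$\mathrm{KL}(\mu*\gamma_\sigma\|\nu*\gamma_\sigma)=\frac12\int_0^{1/\sigma^2}\operatorname{err}(\sqrt s)\,ds=\int_0^{1/\sigma}a\operatorname{err}(a)\,da .$$
By Tonelli's theorem, the integral of this expression over $\sigma$ equals $\int_0^\infty\operatorname{err}(a)\,da$. The equality case of Lemma B.1 completes the proof. ∎
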